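# Optimal Euclidean embeddings of Wasserstein and orbit data via an entropy argument

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributions, point clouds and unlabelled graphs are often mapped to Euclidean feature vectors before a learning algorithm is applied. We determine the worst-case distortion of this step as a function of the size of the data set. Any $N$ probability measures under the 2-Wasserstein distance embed in Hilbert space with distortion $O(\sqrt{\log N})$, whatever their dimension and support size. This rate is optimal. It improves the $O(\log N)$ guarantee of Bourgain's theorem and answers a question of Andoni, Naor and Neiman. The same bound holds for the Gromov–Wasserstein distance and for vectors modulo an arbitrary group of isometries. These results follow from a general theorem: an $N$-point metric space with Markov type 2 constant $M$ has Euclidean distortion $O(M\sqrt{\log N})$, and this is sharp in both parameters. The feature map is defined on the whole space, and its guarantee also covers distances from new queries to the data.

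## 1. Introduction

Many objects in machine learning are compared only after they have been aligned. Distributions are compared by optimal transport, point clouds by optimal matching, and graphs by optimal relabelling. The resulting distances are not Euclidean, whereas kernel methods, multidimensional scaling and fast nearest-neighbour search are designed for Euclidean data. This has led to learned Wasserstein embeddings [9], Wasserstein multidimensional scaling [14], linearized optimal transport [20] and bilipschitz invariant theory [7].

In this paper we ask how faithful such a representation can be. Given points $x_1,\dots,x_N$ in a metric space, we seek vectors in a Hilbert space such that

$$
d(x_i,x_j)\le \|\Phi(x_i)-\Phi(x_j)\|\le D\,d(x_i,x_j),\qquad 1\le i,j\le N, \tag{1.1}
$$

with the distortion $D$ as small as possible.

One line of work embeds the entire space at once. For a finite orthogonal group $G$, max filtering gives invariant features with distortion polynomial in $|G|$ [21]. No bound can hold uniformly over groups. The distortion is unbounded for several families of permutation actions [5, 7], and it is infinite for square-summable signals modulo shifts [10]. The Wasserstein space over $\mathbb R^3$ has no bilipschitz embedding in Hilbert space either [1].

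A guarantee that holds for all these spaces must therefore depend on the data set. Bourgain's theorem [6] gives $D=O(\log N)$ in every metric space. Andoni, Naor and Neiman [1] showed that $D=\Omega(\sqrt{\log N})$ can be necessary for the 2-Wasserstein distance on $\mathbb R^3$. They asked whether $O(\sqrt{\log N})$ always suffices, even with the larger target space $L_1$. Their evidence was a bound of this order for the *average* distance, derived from Ball's notion of Markov type [3]. To our knowledge, no improvement on Bourgain's bound was known for preserving all the distances.

We answer this question positively, with a Hilbert space as the target. More generally, we prove that $D=O(M\sqrt{\log N})$ in every space with Markov type 2 constant $M$. This covers Wasserstein spaces, Gromov–Wasserstein spaces, orbit spaces and nonnegatively curved manifolds. For $N$-point subsets of $L_p$ with $p>2$ it gives $O(\sqrt{p\log N})$, which improves the bound $p^3(\log N)^{1/2+o(1)}$ of Naor and Ren [23].

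Our main step is to construct a randomized quantizer that is Lipschitz in Hellinger distance, with a constant proportional to the *square root* of the local entropy. By convex duality, it is enough to do this on average over an arbitrary weighted graph. We then run the random walk on that graph. Markov type controls how far the walk moves, and entropy controls its sensitivity to the starting point.

Several ingredients come from earlier work. Duality between Markov chains and Lipschitz maps goes back to Ball [3]. Bounding the sensitivity of a random walk by an entropy increment is a known technique in the study of harmonic functions [4, 13]. We combine scales through local volume growth, as in measured descent [18] and its descendants [2, 8]. The opposite implication, from embeddings at each scale to Markov type 2, is due to Ding, Lee and Peres [11].

Section 2 describes the setting and the feature map. Section 3 states the guarantees and the matching lower bound. Section 4 discusses computation and applications, and Section 5 concludes. The proofs are in Appendix A.

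## 2. Problem and method

### 2.1 Data compared after alignment

Let $(\mathcal X,d)$ be a metric space, with points at distance zero identified when necessary. We write $B(x,s)$ for the closed ball and $d(x,S)$ for the distance to a set. The following are our main examples.

**Wasserstein spaces.** For probability measures on $\mathbb R^k$ with finite $p$th moment,

$$
W_p(\nu,\nu')=\inf\big\{(\mathbb E\|U-V\|^p)^{1/p}: U\sim\nu,\ V\sim\nu'\big\}.
$$

**Orbit spaces.** For any group $G$ of isometries of a Hilbert space $H$, the space $H/G$ has the distance

$$
d_G([x],[y])=\inf_{g\in G}\|x-gy\|.
$$

Multisets of vectors, weighted graphs up to relabelling and signals up to shifts are of this form.

**Gromov–Wasserstein spaces.** A network is a Polish probability space $(\Omega,\nu)$ with a kernel $\omega\in L_2(\nu\otimes\nu)$. The distance between two networks is

$$
\mathrm{GW}=\inf\Big(\mathbb E\big[\omega(U,U')-\tilde\omega(V,V')\big]^2\Big)^{1/2}.
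$$

Here $(U,V)$ ranges over couplings of the two measures, and $(U',V')$ is an independent copy of $(U,V)$.

### 2.2 A soft-assignment approach

Let $Z\subset\mathcal X$ be a finite nonempty set of centres and let $r>0$. A *soft assignment to $Z$ at scale $r$* is a map $F:\mathcal X\to[0,1]^Z$ such that

$$
\|F(x)\|\le1,\qquad F_z(x)=0\ \text{ if } d(x,z)\ge3r,\qquad \|F(x)\|\ge\tfrac12\ \text{ if } d(x,Z)\le r. \tag{2.1}
$$

One may read $F_z(x)^2$ as the probability of assigning $x$ to $z$.

Suppose that each ball of radius $3r$ contains at most $K$ centres. Weights that decay exponentially with distance lead to a Lipschitz bound of order $(\log K)/r$. Lemma 2 in the appendix improves this to order $M\sqrt{\log K}/r$ under the assumption of Section 3.1.

To choose the centres, fix a Borel probability measure $\mu$ on $\mathcal X$, which we call the prior, and a mass level $\varepsilon\in(0,1/2]$. For a data set, $\mu$ will be the empirical measure and $\varepsilon=1/N$. Put

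$$
m(x,s)=\mu(B(x,s)),\qquad \rho(x)=\inf\{s\ge0:m(x,s)\ge\varepsilon\}.
$$

For $j\in\mathbb Z$ let $r_j=2^j$. For integers $k\ge0$, group the points by the growth of the prior around them:

$$
S_{jk}=\Big\{x:\ m(x,r_j/2)\ge\varepsilon,\quad 2^k\le\log_2\frac{m(x,16r_j)}{m(x,r_j/2)}<2^{k+1}\Big\}. \tag{2.2}
$$

We discard the indices for which $S_{jk}$ is empty. Let $Z_{jk}$ be a maximal subset of $S_{jk}$ with pairwise distances greater than $r_j$. The balls of radius $r_j/2$ about its points are disjoint, so $|Z_{jk}|\le1/\varepsilon$.

Let $F_{jk}$ be the soft assignment to $Z_{jk}$ at scale $r_j$ given by Lemma 2, with the smallest admissible $K$. Define

$$
\chi_{jk}(x)=\Big(1-\frac{4\,d(x,S_{jk})}{r_j}\Big)_+,\qquad \Phi_{jk}(x)=r_j\,\chi_{jk}(x)F_{jk}(x).
$$

The feature map is

$$
\Phi(x)=\Big(48\rho(x),\ \big(24\,\Phi_{jk}(x)\big)_{j,k}\Big). \tag{2.3}
$$

We will see that each $\Phi(x)$ has finitely many nonzero coordinates, so $\Phi$ takes values in $\ell_2$.

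## 3. Theoretical guarantees

### 3.1 Assumption

Let $I$ be a finite set with weights $\pi_i>0$ and symmetric conductances $a_{ij}\ge0$. The associated reversible random walk has transition matrices $P_t=e^{tL}$, where

$$
Lf(i)=\frac1{\pi_i}\sum_{j}a_{ij}\big(f(j)-f(i)\big). \tag{3.1}
$$

Double sums always run over ordered pairs.

**Assumption 1.** There is $M\ge1$ such that, for every such walk, every family $(x_i)_{i\in I}$ in $\mathcal X$ and every $t\ge0$,

$$
\sum_{i,j}\pi_iP_t(i,j)\,d(x_i,x_j)^2\le M^2\,t\sum_{i,j}a_{ij}\,d(x_i,x_j)^2. \tag{3.2}
$$

In words, stationary reversible walks spread at most diffusively. This is the continuous-time form of Markov type 2. Ball's definition [3] requires

$$
\mathbb E\,d(x_{J_0},x_{J_n})^2\le M^2n\,\mathbb E\,d(x_{J_0},x_{J_1})^2
$$

for every stationary reversible chain $(J_n)$ on a finite set. Applying it to the transition matrix $\mathrm{Id}+tL/n$ and letting $n\to\infty$ gives (3.2) with the same $M$.

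The next proposition collects known facts [22, 24–27] in the form we need. We include the short arguments in the appendix.

**Proposition 1.**

1. Assumption 1 holds with $M=1$ for $W_2$, for $\mathrm{GW}$, for every orbit space $H/G$, and for every complete connected Riemannian manifold of nonnegative sectional curvature.
2. For $2\le p<\infty$, it holds with $M=4\sqrt{p-1}$ for $L_p$ and for $W_p$.

### 3.2 Main results

**Theorem 1.** Suppose that Assumption 1 holds. For every prior $\mu$ and every $\varepsilon\in(0,1/2]$, the map (2.3) satisfies

$$
\|\Phi(x)-\Phi(y)\|\le1600\,M\sqrt{\log_2(1/\varepsilon)}\;d(x,y)\qquad\text{for all }x,y\in\mathcal X,
$$

and

$$
\|\Phi(x)-\Phi(y)\|\ge d(x,y)\qquad\text{whenever }\ \mu\big(B(x,d(x,y)/48)\big)\ge\varepsilon.
$$

Under the empirical measure, every ball centred at a data point has mass at least $1/N$. This gives the following consequence at once.

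**Corollary 1.** Suppose that Assumption 1 holds, and let $x_1,\dots,x_N\in\mathcal X$ with $N\ge2$. There is a map $\Phi:\mathcal X\to\ell_2$ such that, for every $i$ and every $y\in\mathcal X$,

$$
d(x_i,y)\le\|\Phi(x_i)-\Phi(y)\|\le1600\,M\sqrt{\log_2N}\;d(x_i,y).
$$

**Remark 1.** For $W_2$ we have $M=1$, and $\ell_2$ embeds isometrically in $L_1$. Corollary 1 therefore answers the question of [1]. Since $y$ is arbitrary, the map is also a terminal embedding in the sense of [12]: one map serves all future queries. We have not optimized the numerical constants.

**Remark 2.** Theorem 1 implies that $\|\Phi(x)-\Phi(y)\|\ge d(x,y)-48\rho(x)$ for all pairs. In particular, suppose that $N$ balls of radius $\delta$ cover a subset of $\mathcal X$, and take $\mu$ uniform on their centres. The whole subset then embeds with distortion $O(M\sqrt{\log N})$ and additive error $48\delta$.

The dependence on $M$ and $N$ cannot be improved.

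**Theorem 2.** There is a universal constant $c>0$ such that the following statements hold for every sufficiently large even $N$.

1. For every $1\le M\le\sqrt{\log N}$, some $N$-point metric space satisfies Assumption 1 with constant $M$ and requires $D\ge cM\sqrt{\log N}$ in (1.1).
2. There are $N$ probability measures on $\mathbb R^3$ that require $D\ge c\sqrt{\log N}$ under $W_2$. The same is true of $N$ multisets in $\mathbb R^3$ of some common size, and of $N$ weighted graphs of some common order, under their orbit distances.

For $M>\sqrt{\log N}$, Bourgain's theorem gives the better upper bound. The worst-case distortion under Assumption 1 is thus of order

$$
\min\{M\sqrt{\log N},\ \log N\}.
$$

Soft assignments can also be rounded to hard clusterings. This gives a data-dependent locality-sensitive hash.

**Theorem 3.** Let $X$ be a finite metric space satisfying Assumption 1, and let $\Delta>0$. Let $K$ be the largest number of points with pairwise distances greater than $\Delta/6$ in a ball of radius $\Delta/2$. There is a random partition of $X$ into clusters of diameter at most $\Delta$ such that, for all $x,y\in X$,

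$$
\mathbb P(x\text{ and }y\text{ lie in different clusters})\le102\,M\sqrt{\log(1+4K)}\;\frac{d(x,y)}{\Delta}.
$$

**Remark 3.** We always have $K\le|X|$. If every ball is covered by $\lambda$ balls of half its radius, then also $K\le\lambda^3$. For $N$ points in $L_p$ with $p>2$, the coefficient in Theorem 3 is $O(\sqrt{p\log N})$, compared with $O(p^2\sqrt{\log N})$ in [23].

## 4. Implementation and applications

### 4.1 Implementation by semidefinite programming

The proof of Lemma 2 uses a minimax argument and compactness, so it does not supply an efficient way to evaluate $\Phi$ at a new query.

On the data set itself, the guarantee is attained in polynomial time from the pairwise distances. Following [19], minimize $s$ over positive semidefinite matrices $Q$ subject to

$$
d(x_i,x_j)^2\le Q_{ii}+Q_{jj}-2Q_{ij}\le s\,d(x_i,x_j)^2.
$$

By Corollary 1, the optimal value is $O(M^2\log N)$. The program does not need to know $M$. The solution $Q$ can be used directly as a kernel matrix. Alternatively, one can factor it and apply a random projection [16], which gives $O(\log N)$ features at the cost of a constant factor in distortion.

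### 4.2 Application: distributions, point clouds and graphs

Proposition 1, Corollary 1 and Theorem 2 give the following worst-case distortions for $N$ data points.

| Data | Distance | Distortion |
|---|---|---|
| Measures on $\mathbb R^k$, $k\ge3$ | $W_2$ | $\Theta(\sqrt{\log N})$ |
| Multisets in $\mathbb R^k$, $k\ge3$ | Optimal matching | $\Theta(\sqrt{\log N})$ |
| Weighted graphs | Frobenius, up to relabelling | $\Theta(\sqrt{\log N})$ |
| Vectors modulo any isometry group | $d_G$ | $O(\sqrt{\log N})$ |
| Networks | $\mathrm{GW}$ | $O(\sqrt{\log N})$ |
| Measures or functions, $p>2$ | $W_p$ or $L_p$ | $O(\sqrt{p\log N})$ |

The upper bounds do not depend on the dimension, the group, the support size or the number of vertices.

## 5. Conclusion

We have shown that diffusive behaviour of random walks suffices to embed $N$ points in Hilbert space with distortion $O(\sqrt{\log N})$. This determines the optimal rate for 2-Wasserstein data, multisets and weighted graphs. The bound depends on the data only through a prior mass condition.

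Two questions remain. The first is to evaluate a map with the guarantee of Corollary 1 efficiently at new queries. The second concerns $W_p$ with $1<p<2$, where Assumption 1 fails and our results give no improvement on Bourgain's bound.

## Appendix A. Proofs

**Proof of Theorem 1.**

*Step 1: a single block.* Fix $(j,k)$ and write $r=r_j$. Let $x\in\mathcal X$ and $z\in Z_{jk}\cap B(x,3r)$. Then

$$
B(z,r/2)\subset B(x,4r)\subset B(z,16r).
$$

By (2.2), $m(z,r/2)\ge2^{-2^{k+1}}m(x,4r)>0$. The balls $B(z,r/2)$ are disjoint, so $B(x,3r)$ contains at most $K=2^{2^{k+1}}$ centres. Moreover,

$$
\log(1+4K)\le\log5+2^{k+1}\log2\le3\cdot2^k.
$$

By Lemma 2, $F_{jk}$ is Lipschitz with constant $\sqrt{54}\,M2^{k/2}/r$. The function $\chi_{jk}$ is $(4/r)$-Lipschitz, and both $\chi_{jk}$ and $\|F_{jk}\|$ are at most one. Hence

$$
\|\Phi_{jk}(x)-\Phi_{jk}(y)\|\le\big(\sqrt{54}\,M2^{k/2}+4\big)\,d(x,y)\le12M2^{k/2}d(x,y). \tag{A.1}
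$$

*Step 2: the blocks active at a point.* Let $\mathcal A(x)=\{(j,k):\chi_{jk}(x)>0\}$, and put

$$
b_i=\log_2\max\{m(x,2^i),\varepsilon\}.
$$

The sequence $(b_i)$ is nondecreasing and lies in $[\log_2\varepsilon,0]$.

If $(j,k)\in\mathcal A(x)$, there is $z\in S_{jk}$ with $d(x,z)<r_j/4$. For this point,

$$
m(z,16r_j)\le m(x,32r_j),\qquad m(z,r_j/2)\ge\max\{m(x,r_j/4),\varepsilon\}.
$$

It follows from (2.2) that $2^k\le b_{j+5}-b_{j-2}$. We sum a geometric series in $k$ and then telescope in $j$:

$$
\sum_{(j,k)\in\mathcal A(x)}2^k\le2\sum_{j\in\mathbb Z}(b_{j+5}-b_{j-2})\le14\log_2(1/\varepsilon). \tag{A.2}
$$

In particular, $\mathcal A(x)$ is finite.

*Step 3: the upper bound.* The function $\rho$ is finite, and it is 1-Lipschitz because $B(x,s)\subset B(y,s+d(x,y))$. Only the blocks in $\mathcal A(x)\cup\mathcal A(y)$ contribute to $\Phi(x)-\Phi(y)$. By (A.1) and (A.2),

$$
\begin{aligned}
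\|\Phi(x)-\Phi(y)\|^2&\le\big[48^2+24^2\cdot144\cdot28\,M^2\log_2(1/\varepsilon)\big]\,d(x,y)^2\\
&\le1600^2M^2\log_2(1/\varepsilon)\,d(x,y)^2.
\end{aligned}
$$

*Step 4: the lower bound.* Put $R=d(x,y)>0$ and suppose that $m(x,R/48)\ge\varepsilon$, so that $\rho(x)\le R/48$. If $\rho(y)\ge R/24$, the first coordinate of $\Phi$ already gives $\|\Phi(x)-\Phi(y)\|\ge R$.

Otherwise choose $j$ with $6r_j\le R<12r_j$. Since $r_j/2>R/24$, both $B(x,r_j/2)$ and $B(y,r_j/2)$ have mass at least $\varepsilon$. These balls are disjoint. Let $v\in\{x,y\}$ be the centre of the one with smaller mass. The ball $B(v,16r_j)$ contains both, so

$$
m(v,16r_j)\ge2\,m(v,r_j/2).
$$

Thus $v\in S_{jk}$ for some $k\ge0$. We have $\chi_{jk}(v)=1$, and $d(v,Z_{jk})\le r_j$ by maximality of $Z_{jk}$. By (2.1), $\|\Phi_{jk}(v)\|\ge r_j/2$.

As $R\ge6r_j$, no centre is at distance less than $3r_j$ from both $x$ and $y$. The vectors $\Phi_{jk}(x)$ and $\Phi_{jk}(y)$ therefore have disjoint supports. Consequently,

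$$
\|\Phi(x)-\Phi(y)\|\ge24\,\|\Phi_{jk}(v)\|\ge12r_j>R.\qquad\blacksquare
$$

**Proof of Theorem 2.** We adapt the expander argument of [19]. For every large even $N$ there is a connected 3-regular graph on $N$ vertices whose spectral gap is bounded below by a universal constant [15]. Equivalently, for a universal constant $C_0$, every Hilbert-valued map $f$ satisfies

$$
\frac1{N^2}\sum_{u,v}\|f(u)-f(v)\|^2\le\frac{C_0}{|E|}\sum_{\{u,v\}\in E}\|f(u)-f(v)\|^2, \tag{A.3}
$$

where $E$ is the edge set.

Let $d_0$ be the graph distance and set

$$
d=\min\{d_0,\ M\sqrt{d_0}\}.
$$

This is a metric, because it is a concave increasing function of $d_0$ that vanishes at zero. Since $d_0$ is integer-valued and $M\ge1$,

$$
d_0\le d^2\le M^2d_0.
$$

The displacement of a walk is at most the total length of its jumps. Taking expectations under the stationary walk gives

$$
\sum_{i,j}\pi_iP_t(i,j)\,d_0(x_i,x_j)\le t\sum_{i,j}a_{ij}\,d_0(x_i,x_j).
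$$

The last two displays imply (3.2) for $d$.

Edges have $d$-length one. Since the degree is bounded, at least half of all pairs have $d_0\ge c_1\log N$ for a universal $c_1\in(0,1)$. As $M\le\sqrt{\log N}$, these pairs have $d\ge c_1M\sqrt{\log N}$. An embedding satisfying (1.1) must therefore obey

$$
\tfrac12c_1^2M^2\log N\le C_0D^2
$$

by (A.3). This proves part 1.

For part 2, take $M=1$, so that $d=\sqrt{d_0}$. The main theorem of [1] states that, for every finite metric space $(X,d_0)$ and every $\delta>0$, the space $(X,\sqrt{d_0})$ embeds with distortion $1+\delta$ in the $W_2$ space over $\mathbb R^3$. This proves the claim for measures.

These $N$ measures can be approximated arbitrarily well by empirical measures with a common number $n$ of atoms. The orbit distance between the corresponding multisets is $\sqrt n\,W_2$, which proves the claim for multisets.

Finally, represent a multiset $V\in\mathbb R^{3\times n}$ by the weighted adjacency matrix

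$$
\begin{pmatrix}T\operatorname{diag}(1,2,3)&V\\V^\top&0\end{pmatrix}.
$$

For large $T$, every optimal relabelling between two of these finitely many graphs fixes the first three vertices. The graph distances are then $\sqrt2$ times the multiset distances. $\blacksquare$

**Proof of Theorem 3.** Let $r=\Delta/6$, and let $Z$ be a maximal subset of $X$ with pairwise distances greater than $r$. Lemma 2, applied in $X$, gives a soft assignment $F$ with $\|F(x)\|\ge1/2$ for all $x\in X$. Put

$$
\hat F=F/\|F\|,\qquad p_x(z)=\hat F_z(x)^2.
$$

Projection onto the Euclidean ball of radius $1/2$ is 1-Lipschitz, so $\|\hat F(x)-\hat F(y)\|\le2\|F(x)-F(y)\|$. The Cauchy–Schwarz inequality gives

$$
\|p_x-p_y\|_1\le2\|\hat F(x)-\hat F(y)\|\le24\sqrt{18}\,M\sqrt{\log(1+4K)}\;\frac{d(x,y)}\Delta,
$$

and $24\sqrt{18}<102$.

By correlated sampling [17], any finite family of probability vectors $(p_x)$ has a joint coupling $(\xi_x)$ with $\mathbb P(\xi_x\ne\xi_y)\le\|p_x-p_y\|_1$ for all $x,y$. Cluster the points according to the value of $\xi_x$. Since $d(x,\xi_x)<3r$, each cluster has diameter at most $6r=\Delta$. $\blacksquare$

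**Proof of Proposition 1.** Each space in part 1 has the following property. For any $x_0,\dots,x_n$ and $\delta>0$, there are vectors $v_1,\dots,v_n$ in a Hilbert space such that

$$
\|v_i\|\le d(x_0,x_i)+\delta,\qquad\|v_i-v_j\|\ge d(x_i,x_j).
$$

The vectors are obtained as follows.

- For $H/G$, take $v_i=g_ix_i-x_0$ with $g_i$ nearly optimal.
- For $W_2$, glue optimal couplings of $x_0$ with each $x_i$ into one random vector $(U_0,\dots,U_n)$, and take $v_i=U_i-U_0$.
- For $\mathrm{GW}$, glue nearly optimal couplings in the same way, let $(U_0',\dots,U_n')$ be an independent copy, and take $v_i=\omega_i(U_i,U_i')-\omega_0(U_0,U_0')$.
- For a manifold, take the initial velocities of minimizing geodesics from $x_0$, parametrized on $[0,1]$, and use Toponogov's theorem.

For a probability vector $(b_i)$ we have $\sum_{i,j}b_ib_j\|v_i-v_j\|^2\le2\sum_ib_i\|v_i\|^2$. Letting $\delta\to0$ gives Sturm's inequality [25]:

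$$
\sum_{i,j}b_ib_j\,d(x_i,x_j)^2\le2\sum_ib_i\,d(x_0,x_i)^2.
$$

Let $\mathcal E(t)$ denote the left side of (3.2). As in [24], reversibility and Sturm's inequality give

$$
\mathcal E(2t)=\sum_l\pi_l\sum_{i,j}P_t(l,i)P_t(l,j)\,d(x_i,x_j)^2\le2\,\mathcal E(t).
$$

Hence

$$
\mathcal E(t)\le\lim_{n\to\infty}2^n\mathcal E(2^{-n}t)=t\,\mathcal E'(0)=t\sum_{i,j}a_{ij}\,d(x_i,x_j)^2,
$$

which proves part 1.

For part 2, it is proved in [22] that $L_p$ has Markov type 2 with constant at most $4\sqrt{p-1}$ when $p\ge2$.

Next, Assumption 1 passes to quotients by a finite isometry group $G$, by the lifting argument of [27]. Choose representatives $x_i$, and choose $g_{ij}\in G$ with $g_{ii}=1$, $g_{ji}=g_{ij}^{-1}$ and $d(x_i,g_{ij}x_j)$ equal to the quotient distance. On $I\times G$, give the state $(i,g)$ the weight $\pi_i$ and the position $gx_i$. Join it to $(j,gg_{ij})$ with conductance $a_{ij}$. The first coordinate of this walk is the original walk. Its jump lengths equal the quotient distances, and its displacement is at least the displacement in the quotient. Thus (3.2) for the lifted walk implies (3.2) in the quotient.

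Under $W_p$, empirical measures with $n$ atoms form a rescaled copy of $\ell_p^n(\ell_2^k)/S_n$, and $\ell_p^n(\ell_2^k)$ embeds isometrically in $L_p$. The result for general measures follows by approximation, since (3.2) is continuous in the distances. $\blacksquare$

### A.1 Lemmas

Lemma 1 is a regularized entropy dissipation inequality. Lemma 2 uses it to construct the soft assignments.

**Lemma 1.** Consider the walk (3.1). Let $V\subset I$, $u_t=P_t\mathbf 1_V$ and $\theta>0$. Then

$$
\int_0^1\sum_{i,j}a_{ij}\Big(\sqrt{u_t(i)+\theta}-\sqrt{u_t(j)+\theta}\Big)^2dt\le\frac12\log\Big(1+\frac1\theta\Big)\sum_{i\in V}\pi_i.
$$

**Proof.** Put

$$
\varphi(u)=\int_0^u\log(1+v/\theta)\,dv,\qquad\Psi(t)=\sum_i\pi_i\,\varphi(u_t(i)).
$$

Then $\Psi\ge0$ and $\Psi(0)\le\log(1+1/\theta)\sum_{i\in V}\pi_i$. Since $\partial_tu_t=Lu_t$ and $a$ is symmetric,

$$
-\Psi'(t)=\frac12\sum_{i,j}a_{ij}\big(u_t(i)-u_t(j)\big)\log\frac{u_t(i)+\theta}{u_t(j)+\theta}.
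$$

For $\alpha,\beta>0$, the Cauchy–Schwarz inequality applied to $\int_\beta^\alpha v^{-1/2}dv$ gives

$$
4(\sqrt\alpha-\sqrt\beta)^2\le(\alpha-\beta)\log(\alpha/\beta).
$$

So $-\Psi'(t)$ is at least twice the integrand in the statement. Integrating over $[0,1]$ finishes the proof. $\blacksquare$

**Lemma 2.** Suppose that Assumption 1 holds. Let $r>0$, and let $Z\subset\mathcal X$ be finite and nonempty, with at most $K$ points in every ball of radius $3r$. Then there is a soft assignment $F$ to $Z$ at scale $r$ such that, for all $x,y\in\mathcal X$,

$$
\|F(x)-F(y)\|^2\le18M^2\log(1+4K)\,\frac{d(x,y)^2}{r^2}.
$$

**Proof.** Put $\theta=1/(4K)$, $\kappa=\log(1+4K)$ and $\Lambda=18M^2\kappa$.

*Step 1: reduction to a finite set.* Each requirement on $F$ is a closed condition involving at most two points of $\mathcal X$. The space $[0,1]^{Z\times\mathcal X}$ is compact. It therefore suffices to construct $F$ on an arbitrary finite set $Y\subset\mathcal X$. Let

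$$
Y_0=\{x\in Y:d(x,Z)\le r\}.
$$

*Step 2: duality.* Let $\mathcal Q$ be the set of arrays $q=(q_z(x))_{z\in Z,\,x\in Y}$ such that

$$
q_z(x)\ge0,\qquad\sum_zq_z(x)\le1,\qquad q_z(x)=0\ \text{ if }d(x,z)\ge3r.
$$

This set is compact and convex. Define

$$
s_q(x)=\sum_zq_z(x),\qquad h_q(x,y)=\sum_z\Big(\sqrt{q_z(x)}-\sqrt{q_z(y)}\Big)^2.
$$

We will take $F=\sqrt q$, so we need a point of $\mathcal Q$ with

$$
\tfrac14-s_q(x)\le0\quad(x\in Y_0),\qquad h_q(x,y)-\Lambda\,\frac{d(x,y)^2}{r^2}\le0\quad(x,y\in Y).
$$

All these functions of $q$ are continuous and convex, because the geometric mean is concave. By the minimax theorem, it suffices to show that $\min_{q\in\mathcal Q}\mathcal L(q)\le0$ for all nonnegative multipliers $w$ and $a$, where

$$
\mathcal L(q)=\sum_{x\in Y_0}w(x)\Big(\frac14-s_q(x)\Big)+\sum_{x,y}a(x,y)\Big(h_q(x,y)-\Lambda\frac{d(x,y)^2}{r^2}\Big).
$$

We may take $a$ symmetric. Extend $w$ by zero to $Y$ and put

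$$
W=\sum_xw(x),\qquad A=\frac1{r^2}\sum_{x,y}a(x,y)\,d(x,y)^2.
$$

*Step 3: a response to the multipliers.* Fix $\eta>0$. Consider the walk on $Y$ with conductances $a$ and weights

$$
\pi(x)=\frac{w(x)+\eta}{8\kappa}.
$$

Partition $Y$ into cells $(V_z)_{z\in Z}$ by assigning each point to a nearest centre. Set

$$
u_{z,t}=P_t\mathbf 1_{V_z},\qquad f_{z,t}=\sqrt{u_{z,t}+\theta}-\sqrt\theta.
$$

Summing Lemma 1 over the cells shows that there is $t\in[0,1]$ with

$$
\sum_{x,y}a(x,y)\sum_z\big(f_{z,t}(x)-f_{z,t}(y)\big)^2\le\frac\kappa2\sum_x\pi(x)=\frac{W+\eta|Y|}{16}. \tag{A.4}
$$

Fix this $t$ and drop it from the notation. We have $\sum_zu_z=1$ and

$$
\frac{u_z-\theta}2\le f_z^2\le u_z. \tag{A.5}
$$

The upper bound follows from $\sqrt{u+\theta}\le\sqrt u+\sqrt\theta$. The lower bound follows from $2\sqrt{\theta(u+\theta)}\le2\theta+(u+\theta)/2$.

Define

$$
\zeta_z(x)=\min\{1,\,(3-d(x,z)/r)_+\},\qquad q_z(x)=\zeta_z(x)^2f_z(x)^2.
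$$

The function $\zeta_z$ is $(1/r)$-Lipschitz, equals one on $B(z,2r)$, and vanishes at distance $3r$ or more from $z$. Together with (A.5), this shows that $q\in\mathcal Q$.

*Step 4: sensitivity.* Write

$$
\sqrt{q_z(x)}-\sqrt{q_z(y)}=\zeta_z(x)\big(f_z(x)-f_z(y)\big)+\big(\zeta_z(x)-\zeta_z(y)\big)f_z(y).
$$

Since $\sum_zf_z(y)^2\le1$,

$$
h_q(x,y)\le2\sum_z\big(f_z(x)-f_z(y)\big)^2+2\,\frac{d(x,y)^2}{r^2}.
$$

By (A.4),

$$
\sum_{x,y}a(x,y)\,h_q(x,y)\le\frac{W+\eta|Y|}8+2A. \tag{A.6}
$$

*Step 5: retained mass.* Let $e(x)$ be the probability that the walk started at $x$ is farther than $r/2$ from $x$ at time $t$.

Suppose that $x\in Y_0$, $y\in V_z$ and $d(x,y)\le r/2$. Then $d(y,z)=d(y,Z)\le3r/2$, and so $d(x,z)\le2r$. It follows that

$$
\sum_{z\in Z\cap B(x,2r)}u_z(x)\ge1-e(x).
$$

This sum has at most $K$ terms, and $\zeta_z(x)=1$ for each of them. By (A.5),

$$
s_q(x)\ge\frac{1-e(x)-K\theta}2=\frac38-\frac{e(x)}2,\qquad x\in Y_0.
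$$

Markov's inequality, Assumption 1 and $t\le1$ give $\sum_x\pi(x)e(x)\le4M^2A$. Since $w\le8\kappa\pi$, we obtain

$$
\sum_{x\in Y_0}w(x)\Big(\frac14-s_q(x)\Big)\le-\frac W8+16M^2\kappa A. \tag{A.7}
$$

*Step 6: conclusion.* Add (A.6) and (A.7). Since $M^2\kappa\ge\log5>1$,

$$
\min_{\mathcal Q}\mathcal L\le\frac{\eta|Y|}8+\big(16M^2\kappa+2-\Lambda\big)A\le\frac{\eta|Y|}8.
$$

The left side does not depend on $\eta$. Letting $\eta\to0$ gives the inequality required in Step 2. $\blacksquare$
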